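\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\begin{document}
\begin{center}
{\LARGE\bf On the Projection Algorithm for the Channel Capacity:\\[2mm]
A Proof by Concavity of the Theorems\\[2mm]
of Nakagawa, Watabe and Sabu}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nakagawa, Watabe and Sabu search for the capacity achieving output distribution of a discrete memoryless channel by repeated projections. The search starts at the point equidistant from the rows of the channel matrix, and each step discards a row whose barycentric coordinate is negative. For rows with positive entries in general position, they proved the search correct in two situations: when each step has only one negative coordinate, and when there are at most four rows and the discarded row is suitably chosen. They proved the same for the smallest enclosing circle of points in general position. We give a simpler proof of all these results. Every point visited by the search maximizes one strictly concave function on an affine subspace, and the theorems follow by moving along line segments. An example shows that the rule of choice used for four rows can fail for five.
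\end{abstract}

\section{Introduction}
To compute the capacity of a discrete memoryless channel is to maximize a concave function, the mutual information, on a simplex. If negative input weights are allowed, the maximum is found by solving equations. What remains is to decide which input symbols should have probability zero. The same question arises for the smallest circle enclosing finitely many points.

Nakagawa, Watabe and Sabu \cite{nws} proposed a {\it projection algorithm} for both problems. Their main result is that, for $m$ points in general position (with positive entries in the case of a channel), the algorithm finds the optimal point $Q^\ast$ in the following situations. Theorem numbers refer to the arXiv version.
\begin{itemize}
\item Situation 1: $m$ is arbitrary, and exactly one barycentric coordinate is negative before each projection \cite[Theorems 2 and 13]{nws}.
\item Situation 2: $m=2,3,4$, with a rule for choosing between two negative coordinates \cite[Theorems 3--11 and 14--22]{nws}.
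\end{itemize}
Their proof checks the Kuhn-Tucker condition at the last point of the search, so it must compare the distance of every discarded point with the final radius. This is done with dual coordinate systems, inner products and Pythagorean inequalities. The signs of the inner products are found by a backward induction in situation 1, and case by case in situation 2.

In this paper we show instead that the current affine subspace always contains $Q^\ast$. Then a discarded point never has to be examined again, and the sign calculations disappear. Situation 1 follows from one lemma about a line segment. Situation 2 follows by applying that lemma twice and counting coordinates. One argument covers channels and circles, and it uses no result of \cite{nws}.

\subsection{Related Works}
The calculation of the capacity by solving equations and discarding input symbols goes back to Muroga \cite{mur}; see also Cheng \cite{che} and Takano \cite{tak}. For the smallest enclosing circle, the algorithm of Fischer, G\"artner and Kutz \cite{fgk} drops points with negative coordinates, but it may also add points.

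The principle in our Lemma \ref{lem:segment} is classical: if a relaxed optimum violates some constraints, then one of them is binding at the true optimum. It is a rule of Theil and van de Panne \cite{tvp} for quadratic programming, which Boot \cite{boo} derived from the Kuhn-Tucker condition. Moving toward the optimum of an affine subspace is also a step in Wolfe's algorithm \cite{wol}, and the choice made in Lemma \ref{lem:choice} is the familiar choice of a most violated constraint. We treat the two problems together by Bregman's description of a divergence \cite{bre}. The Euclidean case of our identity (\ref{eqn:key}), for the full set of points, appears in Nakagawa and Takei \cite[proof of Lemma 3]{nt}. Our contribution is to reduce the theorems of \cite{nws}, including the four-point case, to these elementary ideas.

Hayashi \cite{hay,hay2} also reduces the input alphabet according to negative coordinates. Theorem 2 in the arXiv version of \cite{hay} states that, for linearly independent rows, all symbols with negative coordinates can be discarded at once. This would imply the result for situation 1, but Example \ref{ex:channel} below shows that it does not hold in that generality.

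\subsection{Channel matrix and channel capacity}
Let $\Delta^n$ be the set of probability distributions on $n$ output symbols with all components positive. As in the theorems of \cite{nws}, the rows $P^1,\dots,P^m$ of the channel matrix belong to $\Delta^n$. The entropy and the Kullback-Leibler divergence are
\begin{align*}
H(Q)=-\sum_{j=1}^nQ_j\log Q_j,\qquad D(P\|Q)=\sum_{j=1}^nP_j\log\frac{P_j}{Q_j},
\end{align*}
with natural logarithms. An input distribution $(\lambda_1,\dots,\lambda_m)$ has output distribution $Q=\sum_i\lambda_iP^i$ and mutual information $H(Q)-\sum_i\lambda_iH(P^i)$. The maximum of the mutual information is the capacity $C$, and the corresponding output distribution is $Q^\ast$. In this problem we put $\Omega=\Delta^n$.

\subsection{Smallest enclosing circle}
For $P^1,\dots,P^m\in\mathbb{R}^n$, the center $Q^\ast$ of the smallest enclosing circle minimizes $\max_i\|P^i-Q\|^2$ over $Q\in\mathbb{R}^n$. We write $C$ for the minimum, so the radius is $\sqrt C$. In this problem we put
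\begin{align*}
\Omega=\mathbb{R}^n,\qquad H(Q)=-\|Q\|^2,\qquad D(P\|Q)=\|P-Q\|^2.
\end{align*}

In both problems $H$ is smooth and strictly concave on $\Omega$, and
\begin{align}
D(P\|Q)=H(Q)-H(P)+H'(Q)(P-Q).\label{eqn:bregman}
\end{align}
The last term is the directional derivative, equal to $-\sum_j(P_j-Q_j)\log Q_j$ for channels and to $-2\sum_j(P_j-Q_j)Q_j$ for circles. The {\it projection} $\pi(Q|L)$ of $Q$ onto $L\subset\Omega$ is the point $P\in L$ that minimizes $D(P\|Q)$. A point $Q$ is {\it equidistant} from some of the $P^i$ if $D(P^i\|Q)$ has the same value for all of them.

\section{Equidistant point and projection}
From now on, $m\geq2$ and $P^1,\dots,P^m\in\Omega$ are {\it in general position}, that is, affinely independent. All lemmas and theorems apply to both problems.

\subsection{Barycentric coordinate and concave function}
Let $L$ be the intersection of $\Omega$ with the affine hull of $P^1,\dots,P^m$. Each $Q\in L$ is uniquely written as $Q=\sum_i\lambda_i(Q)P^i$ with $\sum_i\lambda_i(Q)=1$. The {\it barycentric coordinates} $\lambda_i(Q)$, called simply coordinates below, are affine functions of $Q$. The convex hull $T$ of the $P^i$ is the set where they are all non-negative. Define
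\begin{align*}
F(Q)=H(Q)-\sum_{i=1}^m\lambda_i(Q)H(P^i),\qquad Q\in L.
\end{align*}
Then $F(P^i)=0$ for every $i$. Since $F-H$ is affine, $F$ is strictly concave, and (\ref{eqn:bregman}) gives
\begin{align}
D(P\|Q)=F(Q)-F(P)+F'(Q)(P-Q),\qquad P,Q\in L.\label{eqn:tangent}
\end{align}

The point $Q^\ast$ is the unique maximizer of $F$ on $T$, and $C=F(Q^\ast)$. For channels this is the definition. For circles it is well known, and is checked as follows. If $Q$ maximizes $F$ on $T$, then $F'(Q)(P^i-Q)\leq0$, so $\|P^i-Q\|^2\leq F(Q)$ for all $i$ by (\ref{eqn:tangent}). Any other center $R$ is worse, because $\sum_i\lambda_i(Q)\|P^i-R\|^2=F(Q)+\|Q-R\|^2$.

\subsection{Maximum on an affine subspace}
For a non-empty set $S\subset\{1,\dots,m\}$, let
\begin{align*}
L_S=\{Q\in L\mid\lambda_i(Q)=0\text{ for }i\notin S\}
\end{align*}
be the affine subspace of $\Omega$ spanned by the $P^i$, $i\in S$. The function $F$ attains a maximum on $L_S$. For circles, $F$ tends to $-\infty$ at infinity. For channels, $F$ extends continuously to the compact closure of $L_S$. A point of the closure with some $Q_j=0$ is not a maximizer: since $-t\log t$ has slope $+\infty$ at $0$, so does $F$ in the direction of any $P^i$, $i\in S$.

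Denote the maximizer by $Q_S$. By strict concavity it is unique, and
\begin{itemize}
\item[(M)] $F$ increases strictly along the segment from any other point of $L_S$ to $Q_S$.
\end{itemize}

\begin{lemma}
\label{lem:projection}
$Q_S$ is the only point of $L_S$ equidistant from the $P^i$, $i\in S$, and the common value of $D(P^i\|Q_S)$ is $F(Q_S)$. Moreover, $\pi(Q_S|L_{S'})=Q_{S'}$ for every non-empty $S'\subset S$.
\end{lemma}
{\bf Proof}:
The derivative of $F$ along $L_S$ vanishes at $Q_S$, so (\ref{eqn:tangent}) becomes
\begin{align}
D(P\|Q_S)=F(Q_S)-F(P),\qquad P\in L_S.\label{eqn:key}
\end{align}
Taking $P=P^i$ gives $D(P^i\|Q_S)=F(Q_S)$. Minimizing over $P\in L_{S'}$ gives $\pi(Q_S|L_{S'})=Q_{S'}$. Finally, if $Q\in L_S$ is equidistant from the $P^i$, $i\in S$, then $F'(Q)(P^i-P^k)=0$ for all $i,k\in S$ by (\ref{eqn:tangent}). Thus $Q$ is a critical point of the concave function $F$ on $L_S$, and $Q=Q_S$.\hfill$\Box$

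\section{Search for $Q^\ast$ by projection algorithm}
Write $S-a$ for $S\setminus\{a\}$, and put
\begin{align*}
N(S)=\{i\in S\mid\lambda_i(Q_S)<0\}.
\end{align*}
The algorithm of \cite{nws} starts with $S=\{1,\dots,m\}$ at the point $Q^0\in L$ equidistant from all the $P^i$. While the current point has a negative coordinate, it removes one such index $a$ from $S$ and projects the point onto $L_{S-a}$. By Lemma \ref{lem:projection} the current point is always $Q_S$, whether we project step by step or directly from $Q^0$.

\begin{lemma}
\label{lem:segment}
Suppose $Q^\ast\in L_S$.
\begin{itemize}
\item[\rm(i)] If $N(S)=\emptyset$, then $Q^\ast=Q_S$ and $C=D(P^i\|Q_S)$ for all $i\in S$.
\item[\rm(ii)] If $N(S)\neq\emptyset$, then $Q^\ast\in L_{S-b}$ for some $b\in N(S)$.
\end{itemize}
\end{lemma}
{\bf Proof}:
Assume that $\lambda_b(Q^\ast)>0$ for all $b\in N(S)$. Then $(1-t)Q^\ast+tQ_S$ has non-negative coordinates for small $t>0$, so it lies in $T$. Since $Q^\ast$ maximizes $F$ on $T$, (M) forces $Q^\ast=Q_S$.

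In (i) the assumption holds vacuously, and Lemma \ref{lem:projection} gives the value of $C=F(Q_S)$. In (ii) we have $Q_S\notin T$, so the assumption fails, and $\lambda_b(Q^\ast)=0$ for some $b\in N(S)$.\hfill$\Box$

\subsection{Situation 1 $[$One negative coordinate at each step$]$}
Number the points in the order of their removal. Put $S_k=\{k+1,\dots,m\}$, and $Q^k=\pi(Q^{k-1}|L_{S_k})$ for $k=1,\dots,m-2$.

\begin{theorem}
\label{thm:one}
Let $P^1,\dots,P^m\in\Omega$ be in general position, and let $0\leq K\leq m-2$. Suppose that $\lambda_{k+1}(Q^k)$ is the only negative coordinate of $Q^k$ for each $k<K$, and that $Q^K$ has no negative coordinate. Then $Q^\ast=Q^K$ and $C=D(P^{K+1}\|Q^K)$.
\end{theorem}
{\bf Proof}:
By Lemma \ref{lem:projection}, $Q^k=Q_{S_k}$. Thus $N(S_k)=\{k+1\}$ for $k<K$, and $N(S_K)=\emptyset$. Starting from $Q^\ast\in L_{S_0}$, Lemma \ref{lem:segment}(ii) puts $Q^\ast$ in $L_{S_1},\dots,L_{S_K}$ in turn. Now apply Lemma \ref{lem:segment}(i).\hfill$\Box$

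\medskip

This proves Theorems 2 and 13 of \cite{nws}. The coordinates assumed positive there are allowed to be zero here.

\subsection{Situation 2 $[$At most four points, in any dimension$]$}
When several coordinates are negative, a rule of choice is needed. Call $a\in N(S)$ {\it removable} if its coordinate stays negative when any other one negative index is removed instead, that is,
\begin{align*}
a\in N(S-b)\quad\text{for every }b\in N(S),\ b\neq a.
\end{align*}
If $N(S)=\{a\}$, then $a$ is removable. If $S=\{1,2,3,4\}$ and $N(S)=\{1,2\}$, then $1$ is removable exactly when $\lambda_1(Q_{\{1,3,4\}})<0$. This is the condition $\lambda^{1(2)}_1<0$ imposed in Case 4-3 of \cite{nws}.

\begin{lemma}
\label{lem:two}
If $|S|\geq2$, then $Q_S$ has at least two positive coordinates. Hence $|N(S)|\leq|S|-2$.
\end{lemma}
{\bf Proof}:
Since $F$ is strictly concave and vanishes at the vertices of $T$, it is non-negative on $T$ and positive at the midpoint of each edge. In particular $F(Q_S)>0$. The coordinates of $Q_S$ sum to $1$, so one of them, say the $k$th, is positive. If it is the only one, then $R=P^k+t(P^k-Q_S)$ lies in $T$ for small $t>0$. As $P^k=(R+tQ_S)/(1+t)$, concavity gives $F(P^k)>0$, a contradiction.\hfill$\Box$

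\medskip

The next lemma serves only to show that the rule can always be followed. By (\ref{eqn:key}), it selects the negative index whose projection lies farthest from $Q_S$.

\begin{lemma}
\label{lem:choice}
If $N(S)\neq\emptyset$, then any $a\in N(S)$ that minimizes $F(Q_{S-a})$ is removable.
\end{lemma}
{\bf Proof}:
Suppose $\lambda_a(Q_{S-b})\geq0$ for some $b\in N(S)$, $b\neq a$. Since $\lambda_a(Q_S)<0$, the segment from $Q_{S-b}$ to $Q_S$ contains a point $R\in L_{S-a}$. By (M), the definition of $Q_{S-a}$ and the choice of $a$,
\begin{align*}
F(Q_{S-b})\leq F(R)\leq F(Q_{S-a})\leq F(Q_{S-b}).
\end{align*}
Equality in the first two places forces $Q_{S-b}=R=Q_{S-a}$. Lemma \ref{lem:projection} then gives $D(P^i\|R)=F(R)$ for all $i\in S$, and hence $R=Q_S$. This contradicts $\lambda_a(R)=0$.\hfill$\Box$

\begin{theorem}
\label{thm:two}
Let $2\leq m\leq4$, and let $P^1,\dots,P^m\in\Omega$ be in general position. Run the projection algorithm, choosing any removable index at each step, and let $S$ be the final set. Then $Q^\ast=Q_S$ and $C=D(P^i\|Q_S)$ for all $i\in S$.
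\end{theorem}
{\bf Proof}:
By Lemma \ref{lem:segment}(i), it suffices to show that each step preserves the property $Q^\ast\in L_S$. Suppose it holds, and let $a$ be removable. Lemma \ref{lem:segment}(ii) gives $b\in N(S)$ with $Q^\ast\in L_{S-b}$. If $b=a$, we are done. Otherwise $a\in N(S-b)$. The set $S-b$ has at most three elements, so $N(S-b)=\{a\}$ by Lemma \ref{lem:two}. Applying Lemma \ref{lem:segment}(ii) to $S-b$, we obtain $Q^\ast\in L_{S-b-a}\subset L_{S-a}$.\hfill$\Box$

\medskip

Each theorem of \cite{nws} on situation 2 describes one possible run in Theorem \ref{thm:two}, as listed in Table \ref{table:cases}. A run that reaches two points stops there, by Lemma \ref{lem:two}. Lemmas \ref{lem:two} and \ref{lem:choice} also show that the cases are exhaustive up to renumbering.

\begin{table}[ht]
\caption{Correspondence between the cases of \cite{nws} and the runs in Theorem \ref{thm:two}}
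\label{table:cases}
\begin{center}
\begin{tabular}{l|c|c|c|c}
\hline
case & theorems in \cite{nws} & initial $N(S)$ & removed indices & final $S$\\
\hline\hline
$m=2$ & 3, 14 & $\emptyset$ & none & $\{1,2\}$\\
3-1 & 4, 15 & $\emptyset$ & none & $\{1,2,3\}$\\
3-2 & 5, 16 & $\{1\}$ & 1 & $\{2,3\}$\\
4-1 & 6, 17 & $\emptyset$ & none & $\{1,2,3,4\}$\\
4-2-1 & 7, 18 & $\{1\}$ & 1 & $\{2,3,4\}$\\
4-2-2 & 8, 19 & $\{1\}$ & 1, then 2 & $\{3,4\}$\\
4-3-1 & 9, 20 & $\{1,2\}$ & 1 & $\{2,3,4\}$\\
4-3-2 & 10, 21 & $\{1,2\}$ & 1, then 2 & $\{3,4\}$\\
4-3-3 & 11, 22 & $\{1,2\}$ & 1, then 3 & $\{2,4\}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Placements of five points for which the rule fails}
The following examples are not needed for the proofs above. They show that Theorem \ref{thm:two} is false for $m=5$ in both problems, even with the choice of Lemma \ref{lem:choice}.

\begin{example}
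\label{ex:circle}
{\rm
The points
\begin{gather*}
P^1=(-10,10,0,0),\quad P^2=(6,0,2,0),\quad P^3=(7,0,0,0),\\
P^4=(0,0,0,14),\quad P^5=(0,0,0,-14)
\end{gather*}
are in general position in $\mathbb{R}^4$. Each has squared distance $468.59$ from $Q^0=(-10.5,-10.3,-7.5,0)$, whose barycentric coordinates are
\begin{align*}
\left(-\frac{103}{100},\,-\frac{15}{4},\,\frac{17}{70},\,\frac{969}{350},\,\frac{969}{350}\right).
\end{align*}
For $S=\{1,\dots,5\}$, the subspaces $L_{S-1}$ and $L_{S-2}$ are the hyperplanes $x_2=0$ and $x_3=0$, at distances $10.3$ and $7.5$ from $Q^0$. So $F(Q_{S-1})<F(Q_{S-2})$ by (\ref{eqn:key}), and Lemma \ref{lem:choice} selects the index $1$.

If $\lambda_1(Q^\ast)$ were zero, the smallest enclosing circle would be that of $P^2,\dots,P^5$, which has center $0$ and radius $14$. But $\|P^1\|^2=200>14^2$. Hence $\lambda_1(Q^\ast)>0$, and the algorithm misses $Q^\ast$.
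}
\end{example}

\begin{example}
\label{ex:channel}
{\rm
Identify $\mathbb{R}^4$ with $\{x\in\mathbb{R}^5\mid\sum_jx_j=0\}$ by a linear isometry, and let $U\in\Delta^5$ be the uniform distribution. For small $\varepsilon>0$, the points of Example \ref{ex:circle} give a channel with linearly independent rows $U+\varepsilon P^i\in\Delta^5$. Let $F_\varepsilon$ be its concave function and $F$ that of Example \ref{ex:circle}, both regarded as functions of the barycentric coordinates. The expansion
\begin{align*}
H(U+\varepsilon x)=\log5-\frac52\varepsilon^2\|x\|^2+O(\varepsilon^3)
\end{align*}
shows that $2F_\varepsilon/(5\varepsilon^2)\to F$ uniformly on compact sets as $\varepsilon\to0$.

On $T$ and on each $L_S$, the maximizer of $F_\varepsilon$ tends to that of $F$. Indeed, within that set, $F$ is larger at its maximizer than anywhere on a given small sphere around it. The same comparison holds for $F_\varepsilon$ when $\varepsilon$ is small, and concavity keeps the maximizer of $F_\varepsilon$ inside the sphere.

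Therefore the signs of the coordinates of $Q^0$, the inequality $F(Q_{S-1})<F(Q_{S-2})$ and the inequality $\lambda_1(Q^\ast)>0$ all carry over to the channel for small $\varepsilon$. The first input symbol has a negative coordinate and is removed, although the unique optimal input distribution uses it.
}
\end{example}

\section{Conclusion}
The equidistant point and its projections are maximizers of a single concave function. For points in general position, a line segment then shows that at least one index with a negative coordinate can be discarded without losing $Q^\ast$. In situation 1 there is only one candidate. In situation 2 a second use of the same fact justifies the choice made in \cite{nws}, because three points admit at most one negative coordinate. For five points that choice can be wrong, so an extension needs either another rule or the possibility of restoring a discarded point.

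\end{document}
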